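# THE EXACT REACH OF CONVEXIFICATION FOR SMOOTH OPTIMIZATION PROBLEMS WITH A PRESCRIBED MONOTONICITY PATTERN

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, McKinnon and Li turn a smooth optimization problem into a concave minimization problem when all its functions are monotone in the same directions. We determine how far the directions may differ from one function to another. The functions are twice continuously differentiable on a box, and each partial derivative has a prescribed constant sign, possibly zero. Separable changes of variables, with increasing transformations of the values, convexify every family with a given sign pattern exactly when the pattern has a certain triangular form. For fixed bounds on the derivatives, the distortion required of such a change can be doubly exponential in the dimension, and we determine its worst-case logarithm within a factor of 16. If arbitrary continuous parametrizations of the feasible set are allowed, every strictly feasible problem with a given pattern becomes a concave minimization problem exactly when the pattern has no alternating cycle. The two criteria differ in general, but agree when the objective depends on every variable, as it does in reliability allocation.

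**Key Words:** Global optimization, convexification, concave minimization, sign pattern, lower bound.

## 1 Introduction

This paper concerns the problem

$$
\begin{aligned}
&\max\ g_0(x)\\
&\text{s.t. } g_j(x)\le c_j,\ j=1,\ldots,m,\\
&\quad x\in X=[l_1,u_1]\times\cdots\times[l_n,u_n],
\end{aligned}
\tag{1.1}
$$

where $l_i<u_i$ and each $g_j$ is of class $C^2$ near $X$. Its feasible set is denoted by $S$. It is *strictly feasible* if some $x\in X$ satisfies $g_j(x)<c_j$ for $j=1,\ldots,m$. A *pattern* is a matrix $A=(a_{ji})$ with entries in $\{-1,0,1\}$ and no zero row. The family $g_0,\ldots,g_m$ has pattern $A$ if

$$
\operatorname{sign}\frac{\partial g_j}{\partial x_i}(x)=a_{ji},\qquad x\in X,\quad j=0,\ldots,m,\quad i=1,\ldots,n.
$$

Sun, McKinnon and Li [14] showed that, when every entry of $A$ is 1, a separable change of variables makes all the functions convex. Problem (1.1) then asks for the maximum of a convex function over a convex set. This is a concave minimization problem, to which outer approximation applies [6]. Remark 2.2 of [14] extends the result by reflecting variables, but the direction of monotonicity in each variable must still be common to all the functions. Theorem 3.1 of [14] allows much more general reformulations, through any onto mapping and any strictly increasing transformations of the values. This raises the question of which other patterns can be reached.

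Related work falls into two groups. The first develops the method of [14]. It includes more general transformations [15], nonsmooth monotone functions [13], auxiliary formulations of certain nonmonotone problems ([9][16]), and sufficient conditions for hidden convexity [10]. The second obtains convexity properties from special algebraic structure. It includes sign conditions for signomials ([5][11]) and for exact semidefinite relaxations [12]. Closest to our Section 2 is the description of quasiconvex separable sums by Debreu and Koopmans [4] and Crouzeix and Lindberg [3]. They showed that one summand may be nonconvex, subject to an inequality between reciprocal curvatures, and we use that idea for both upper and lower bounds. To our knowledge, the patterns that guarantee convexification of a whole problem have not been characterized.

The purpose of this paper is to characterize them, in the spirit of the theory of sign-solvable systems [2]. Two notions are needed.

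- $A$ is in *standard form* if, in each row, every nonzero entry after the first nonzero entry equals 1. It is *triangular* if it can be put in standard form by permuting columns and multiplying some of them by $-1$.
- An *alternating cycle* consists of $k\ge2$ distinct rows $j_1,\ldots,j_k$ and distinct columns $i_1,\ldots,i_k$ such that $a_{j_ri_r}a_{j_{r+1}i_r}=-1$ for all $r$, where $j_{k+1}=j_1$.

The first is an acyclic version of the renamable Horn property [8]. The distinction between the two parallels that between strong and weak acyclicity of bidirected graphs [1].

In Section 2 we show that separable transformations convexify every family with pattern $A$ if and only if $A$ is triangular. We also prove a sharp, doubly exponential lower bound on their distortion. In Section 3 we allow any continuous map from a convex set onto $S$. An alternating cycle produces a quadratic problem for which every such map fails. Without one, every strictly feasible problem is homeomorphic to a concave minimization problem in $n$ variables. The latter is an existence result and does not supply an algorithm. In Section 4 we draw the consequences for reliability allocation.

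## 2 Separable convexification transformations

A *separable transformation* is a map $t(y)=(t_1(y_1),\ldots,t_n(y_n))$, where each $t_i$ is a homeomorphism from a compact interval onto $[l_i,u_i]$. No differentiability is assumed. After reflecting $y_i$ if necessary, we may take $t_i$ to be increasing.

We say that $t$ *convexifies* a family if there are strictly increasing functions $T_j$ for which every $T_j(g_j(t(y)))$ is convex on the box $Y=t^{-1}(X)$. In that case every $g_j\circ t$ is quasiconvex, that is, its sublevel sets are convex.

By compactness, a family with pattern $A$ satisfies

$$
\varepsilon\le\left|\frac{\partial g_j}{\partial x_i}\right|\le\gamma\varepsilon\quad\text{if }a_{ji}\ne0,\qquad \nabla^2g_j\succeq-\kappa\varepsilon I
\tag{2.1}
$$

on $X$, for some $\varepsilon>0$, $\gamma\ge1$ and $\kappa>0$.

**THEOREM 2.1** *Assume that $A$ is in standard form and that a family with pattern $A$ satisfies (2.1). Let*

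$$
b_i=\frac{(1+\gamma)^i-1}{\gamma},\qquad p_i=\kappa(2b_i-1),\qquad t_i(y_i)=-\frac1{p_i}\ln(-y_i).
\tag{2.2}
$$

*Then all the functions $\exp(\lambda g_j(t(y)))$ are convex on $Y$ for sufficiently large $\lambda$.*

PROOF. Fix $h=g_j$ and write $h_i=\partial h/\partial x_i$. For a direction $d$, put $v_i=t_i'(y_i)d_i$. Since $t_i''=p_i(t_i')^2$, the second derivative of $\exp(\lambda h\circ t)$ along $d$ is $\lambda e^{\lambda h}Q$, where

$$
Q=\lambda(\nabla h^Tv)^2+v^T\nabla^2h\,v+\sum_i p_ih_iv_i^2.
$$

The function $h$ depends only on the variables with $a_{ji}\ne0$. Hence (2.1) gives $v^T\nabla^2h\,v\ge-\kappa\sum_i|h_i|v_i^2$. If row $j$ has no negative entry, then $Q\ge0$ because $p_i\ge\kappa$.

Otherwise its only negative entry is its first nonzero entry, in column $k$, say. Set

$$
\alpha=\frac{\varepsilon}{p_k+\kappa},\qquad \beta=\sum_{i>k}\frac{\gamma\varepsilon}{p_i-\kappa}.
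$$

Then

$$
Q\ge\lambda(\nabla h^Tv)^2+\sum_{i>k}(p_i-\kappa)h_iv_i^2-\frac{(h_kv_k)^2}{\alpha}.
$$

As $h_kv_k=\nabla h^Tv-\sum_{i>k}h_iv_i$, the Cauchy–Schwarz inequality yields

$$
(h_kv_k)^2\le\left(\frac1\lambda+\beta\right)\left(\lambda(\nabla h^Tv)^2+\sum_{i>k}(p_i-\kappa)h_iv_i^2\right).
$$

Thus $Q\ge0$ whenever $1/\lambda+\beta\le\alpha$, and it remains to check that $\beta<\alpha$. From $b_i=1+(1+\gamma)b_{i-1}$ we obtain $p_i-\kappa\ge2\kappa b_k(1+\gamma)^{i-k}$ for $i>k$. Therefore

$$
\beta<\frac{\gamma\varepsilon}{2\kappa b_k}\sum_{r=1}^\infty(1+\gamma)^{-r}=\frac{\varepsilon}{2\kappa b_k}=\alpha.
$$

**Q.E.D.**

REMARK 2.1 If $A$ has no negative entry, the proof allows $p_i=\kappa$ for all $i$, which corresponds to the threshold (2.10) of [14]. The term $\lambda(\nabla h^Tv)^2$ comes from transforming the values, and is discarded in the proof in [14]. Here it compensates for the negative entry.

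The next theorem shows that no further pattern can be added.

**THEOREM 2.2** *For a pattern $A$, the following are equivalent.*

(i) *$A$ is triangular.*

(ii) *Every family with pattern $A$ is convexified by some separable transformation.*

(iii) *Some separable transformation makes all the functions*

$$
g_j(x)=\sum_{i=1}^n\left(a_{ji}x_i-\tfrac14a_{ji}^2x_i^2\right),\qquad x\in[-1,1]^n,
\tag{2.3}
$$

*quasiconvex.*

PROOF. Theorem 2.1 shows that (i) implies (ii). The family (2.3) has pattern $A$, so (ii) implies (iii).

Assume (iii). Normalize the $t_i$ to be increasing with $t_i(0)=0$, and put

$$
\eta_i^+=t_i^{-1}(1),\qquad \eta_i^-=-t_i^{-1}(-1),\qquad \rho_i=\ln(\eta_i^-/\eta_i^+).
$$

We claim that

$$
a_{ji}\rho_i+a_{jk}\rho_k>0\qquad\text{if }i\ne k\text{ and }a_{ji}a_{jk}\ne0.
\tag{2.4}
$$

Reflecting $x_i$ and $y_i$ together changes the signs of both $\rho_i$ and column $i$. So we may assume that $a_{ji}=a_{jk}=1$. Fix the other coordinates at zero. At the two points $(y_i,y_k)=(\eta_i^+,-\eta_k^-)$ and $(-\eta_i^-,\eta_k^+)$, the function $g_j\circ t$ equals $-1/2$. The segment between them meets $y_i=0$ at

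$$
y_k=\frac{\eta_i^+\eta_k^+-\eta_i^-\eta_k^-}{\eta_i^++\eta_i^-}.
$$

The set $\{g_j\circ t\le-1/2\}$ is convex, so it contains this point. This forces $y_k<0$, which is (2.4).

Now reflect and reorder the variables so that $0\le\rho_1\le\cdots\le\rho_n$. If $i<k$ and $a_{ji}a_{jk}\ne0$, then (2.4) gives $a_{jk}\rho_k>-\rho_i\ge-\rho_k$. Hence $a_{jk}=1$, and the matrix is in standard form. **Q.E.D.**

REMARK 2.2 Triangularity can be tested in polynomial time. A column can be placed last exactly when it does not have both signs among the rows with at least two nonzero entries. Deleting a column, and any resulting zero rows, preserves triangularity. So $A$ is triangular exactly when repeated deletion of such columns, in any order, removes them all.

The parameters in (2.2) grow exponentially with $i$. To show that this is unavoidable, define the *distortion* of $t$ by

$$
\Delta(t)=\max_i\ \frac{\sup_{a\ne b}|t_i(a)-t_i(b)|/|a-b|}{\inf_{a\ne b}|t_i(a)-t_i(b)|/|a-b|}.
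$$

It is unchanged by rescaling the $y_i$. On $[-1,1]^n$, families with no negative sign can be convexified with $\ln\Delta(t)=2\kappa$ in every dimension.

**THEOREM 2.3** *Let $n\ge2$, $\gamma>1$, $\kappa>0$ and $\Gamma=\kappa\gamma(1+\gamma)^{n-2}$. Consider families on $[-1,1]^n$ that have a triangular pattern and satisfy (2.1).*

(i) *Every such family is convexified by a separable transformation with $\ln\Delta(t)\le16\Gamma$.*

(ii) *There is such a family of $n$ functions for which every separable transformation that makes all of them quasiconvex has $\ln\Delta(t)\ge\Gamma$.*

PROOF. (i) The transformation (2.2) has $\ln\Delta(t)=2p_n<4\kappa(1+\gamma)^n/\gamma\le16\Gamma$.

(ii) Let $\delta=\min\{1/3,(\gamma-1)/2\}$ and

$$
\varphi(s)=(1+\delta)s+\frac{\delta^2}{\kappa}\cos\frac{\kappa s}{\delta}.
$$

Then $1\le\varphi'\le\gamma$ and $\varphi''\ge-\kappa$. Since $(1+\delta)^2<2$, there is $r\in(0,1)$ such that

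$$
\varphi''\le-\tfrac12\kappa(\varphi')^2\quad\text{on }[-r,r].
\tag{2.5}
$$

Take the functions

$$
f^\pm(x)=\varphi(\pm x_1)+\gamma\sum_{i>1}x_i,\qquad f_j(x)=-x_j+\gamma\sum_{i>j}x_i,\quad 2\le j\le n-1.
$$

Their pattern is in standard form, and (2.1) holds with $\varepsilon=1$. Suppose that $t$, with increasing components, makes them quasiconvex. We use the following consequence of quasiconvexity for a function $\psi$ defined near $0\in\mathbb R$:

$$
\psi(\tau)\le\psi(0)+q\tau^2+o(\tau^2)\quad\Longrightarrow\quad q\ge0.
\tag{2.6}
$$

On $t_1^{-1}([-r,r])$, the difference between $t_1$ and its chord has a maximum or a minimum at an interior point $\bar y_1$. Choose the sign $+$ for a maximum and $-$ for a minimum. For $y_1$ near $\bar y_1$ we then have

$$
f^\pm(t(y))\le\varphi\big(\bar s+\mu(y_1-\bar y_1)\big)+\gamma\sum_{i>1}t_i(y_i),
\tag{2.7}
$$

where $|\bar s|\le r$ and $\mu\ne0$. Equality holds when $y_1=\bar y_1$.

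Each $t_k$ with $k\ge2$ is convex. Otherwise it exceeds one of its chords. Near a point of greatest excess it is then bounded above by an affine function of positive slope, with equality at that point. Insert this bound in (2.7), and move $y_1$ and $y_k$ along a line on which the first-order terms cancel. By (2.5), this contradicts (2.6).

Consequently, for $i\ge2$, the right derivative $t_i'$ is positive and nondecreasing in the interior of the domain of $t_i$. It is differentiable almost everywhere, and at such points $t_i$ has a second-order Taylor expansion. Choose any such points $\bar y_2,\ldots,\bar y_n$, and put

$$
w_1=\kappa/2,\qquad w_i=t_i''(\bar y_i)/t_i'(\bar y_i)^2,\quad i\ge2.
$$

Fix $j<n$ and real numbers $v_{j+1},\ldots,v_n$. Move from $\bar y$ with velocity $v_i/t_i'(\bar y_i)$ in each coordinate $i>j$. Choose the velocity in coordinate $j$ to cancel the first-order term of $f_j\circ t$, or of the right side of (2.7) if $j=1$. Then (2.6), together with (2.5) when $j=1$, gives

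$$
\sum_{i>j}w_iv_i^2\ge\gamma w_j\Big(\sum_{i>j}v_i\Big)^2.
\tag{2.8}
$$

The case $j=1$ shows that every $w_i$ is positive. Let $Z_j=\sum_{i>j}1/w_i$. Taking $v_i=1/w_i$ in (2.8) gives $1/w_j\ge\gamma Z_j$. Hence $Z_{j-1}\ge(1+\gamma)Z_j$ for $2\le j\le n-1$, and

$$
\frac2\kappa\ge\gamma Z_1\ge\frac{\gamma(1+\gamma)^{n-2}}{w_n}.
$$

Thus $(\ln t_n')'\ge\frac12\Gamma t_n'$ almost everywhere. Since $\ln t_n'$ is nondecreasing, interior points $a<b$ satisfy

$$
\ln t_n'(b)-\ln t_n'(a)\ge\tfrac12\Gamma\,\big(t_n(b)-t_n(a)\big).
$$

Letting $a$ and $b$ tend to the endpoints proves (ii). **Q.E.D.**

## 3 Concave minimization

We now drop separability, and no longer ask that the individual constraints become convex. A *concave reformulation* of (1.1) consists of a convex set $K$ of any finite dimension, a continuous map $\theta$ from $K$ onto $S$, and a strictly increasing function $\Theta$ such that $\Theta(g_0(\theta(y)))$ is convex on $K$. This covers every concave minimization problem obtainable from Theorem 3.1 of [14] with a continuous mapping.

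**THEOREM 3.1** *Let $A$ be a pattern.*

(i) *If $A$ has an alternating cycle, then some strictly feasible problem (1.1) with pattern $A$, defined by polynomials of degree at most two, has no concave reformulation.*

(ii) *If $A$ has no alternating cycle, then every strictly feasible problem (1.1) with pattern $A$ has a concave reformulation. One can take $K\subset\mathbb R^n$ compact, $\theta$ a homeomorphism, and $g_0\circ\theta$ the maximum of a convex quadratic function and a linear function.*

Part (i) uses disconnectedness, a familiar obstruction to convexification (see, e.g., [18]). Part (ii) uses the flow technique of Morse theory on feasible sets [7]. The following lemma supplies the required descent directions.

**LEMMA 3.1** *Assume that $A$ has no alternating cycle. Let $R$ be a nonempty set of rows and let $e\in\mathbb R^n$.*

(i) *Suppose that each $j\in R$ has $a_{ji}e_i<0$ for some $i$. Given any vectors $\nu_j$ with the signs of the rows $j\in R$, there is $d$ such that $\nu_j^Td<0$ for all $j\in R$, $e^Td>0$, and $d_i=0$ whenever $e_i=0$.*

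(ii) *Suppose that every column that is nonzero on $R$ has both signs on $R$, and that $e_i\ne0$ for one such column. Then some $j\in R$ has $a_{ji}e_i\ge0$ for all $i$, with at least one strict inequality.*

PROOF. Form a directed graph on the rows in $R$ and the columns. Draw $j\to i$ if $a_{ji}e_i<0$, and $i\to j$ if $a_{ji}e_i>0$. A directed cycle would be an alternating cycle. So every directed path extends to one ending at a vertex with no outgoing arc.

(i) Such a path starting at a row must end at a column $i$. Then $a_{ji}e_i\le0$ on $R$, with at least one strict inequality. By induction, choose $d'$ for the smaller set $\{j\in R\mid a_{ji}=0\}$, taking $d'=0$ if that set is empty. Obtain $d$ by adding $\tau e_i$ to the $i$-th coordinate of $d'$, with $\tau$ large.

(ii) Start at the given column. It has an outgoing arc, and so does every column reached from it. The path therefore ends at a row, which has the required property. **Q.E.D.**

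PROOF OF THEOREM 3.1(i). Relabel and reflect the variables so that row $j_r$ has entry $1$ in column $r$ and entry $-1$ in column $r-1$, for $r=1,\ldots,k$. Here column $0$ means column $k$. On $X=[-1,1]^n$, define

$$
g_{j_r}(x)=x_r-x_{r-1}-\frac{x_r^2}{4}+\frac1{16kn}\sum_{i\ne r,r-1}a_{j_ri}x_i,\qquad c=-\frac14+\frac1{8k}.
$$

Give the constraint rows of the cycle the right side $c$. For all other rows use $g_j=\sum_i a_{ji}x_i$, with $c_j=n+1$ if $j\ge1$. This family has pattern $A$. Let

$$
F=\{x\in X\mid g_{j_r}(x)\le c,\ r=1,\ldots,k\}.
$$

Both points $\pm(1,\ldots,1)$ satisfy all the inequalities strictly. Summing the inequalities that define $F$ gives $\sum_{r=1}^kx_r^2\ge k-3/4$, so $|x_1|\ge1/2$ on $F$. Hence $F$ is disconnected.

However, $F$ is either $S$ or $\{x\in S\mid g_0(x)\le c\}$. In a concave reformulation, $\theta^{-1}(F)$ would be convex, and its continuous image $F$ would be connected. **Q.E.D.**

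PROOF OF THEOREM 3.1(ii). We shall represent $S$ as the region under a graph, with the objective as height, and then bend this region into a convex set. The minimizers of the objective need separate treatment. Spaces of dimension zero are allowed throughout.

Extend the functions, with the same pattern, to a slightly larger open box $X'$. Include the $2n$ bounds among the constraints. Their rows have a single nonzero entry, so they create no alternating cycle, and there is still a point satisfying all constraints strictly. After subtracting constants,

$$
S=\{x\in X'\mid g_j(x)\le0,\ j\ge1\},\qquad \min_S g_0=0.
$$

Let $M=\{x\in S\mid g_0(x)=0\}$. We say that a direction *decreases* a function if the directional derivative is negative.

*Step 1: descent directions.* If $g_j(x')<g_j(x)$ for all $j\in R$, then Lemma 3.1(i) applies with $e=x'-x$ and $\nu_j=\nabla g_j(x)$. Taking $x'$ strictly feasible gives, at every $x\in S$, a direction that decreases all active constraints. Strictly feasible points are therefore dense in $S$. If $x\notin M$, we can thus also require $g_0(x')<g_0(x)$, and obtain a direction that decreases $g_0$ as well.

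*Step 2: coordinates adapted to $M$.* Choose a point of $M$ at which the set $E$ of indices $j\ge0$ with $g_j=0$ is as small as possible. Translate this point to the origin. Note that $0\in E$. Let $J$ be the set of columns that are nonzero on $E$. Each of them has both signs on $E$, since otherwise a small move in that coordinate would remain in $M$ and shrink $E$. In particular, $E'=E\setminus\{0\}$ is nonempty.

Write $x=(v,w)$, where $v$ consists of the coordinates in $J$. The functions indexed by $E$ depend only on $v$. By Lemma 3.1(ii), for each $v\ne0$ one of them has positive derivative in the direction $v$ throughout $X'$. Hence

$$
M=\{0\}\times M',\qquad M'=\{w\mid g_j(0,w)\le0,\ j\notin E\}.
$$

By Step 1, some direction $d$ in the $v$-space decreases all $g_j$, $j\in E'$, at the origin. It must then increase $g_0$, and we scale it so that $\nabla g_0(0)^Td=1$. Choose $i_0$ with $a_{0i_0}\ne0$, and set

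$$
s=g_0(v),\qquad z_i=v_i-sd_i,\quad i\in J\setminus\{i_0\}.
$$

As $\partial g_0/\partial v_{i_0}$ never vanishes, $(s,z,w)$ are $C^2$ coordinates on $X'$. At the origin, $d$ becomes the direction of the $s$-axis. Thus, for some $\sigma>0$,

$$
\partial_sg_j(0)<0\quad(j\in E'),\qquad \max_{j\in E'}\nabla_zg_j(0)^Tz\ge\sigma\|z\|.
\tag{3.1}
$$

The second inequality holds because a nonzero direction $(0,z)$ increases some function indexed by $E$, but not $g_0$. It follows that

$$
P=\{\zeta\mid \partial_sg_j(0)+\nabla_zg_j(0)^T\zeta\le0,\ j\in E'\}
$$

is a bounded polyhedron with $0$ in its interior. Points of $S$ with small $s$ are close to $M$. Taylor's formula and (3.1) therefore give a constant $C$ such that $\|z\|\le Cs$ at these points.

We also adjust $w$. The constraints defining $M'$ are strict at $0$. At each $w\in M'\setminus\{0\}$, Lemma 3.1(i) with $e=(0,-w)$ gives a direction in the $w$-space that decreases $\|w\|^2$ and the active constraints of $M'$. If none is active, use $-w$. A partition of unity produces a smooth, compactly supported vector field with these properties on $M'\setminus\{0\}$ that equals $-w$ in an open ball about $0$.

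The flow of this field keeps $M'$ inside $M'$ and carries it into that ball in finite time. Use this flow map as a change of the coordinate $w$. Since a flow preserves its own vector field, we now have

$$
w^T\nabla_wg_j(0,w)>0\qquad\text{if }w\in M',\ j\notin E,\ g_j(0,w)=0.
\tag{3.2}
$$

*Step 3: the slices near $M$.* For $q=(\zeta,\omega)\in\mathbb R^{n-1}$, put $\pi(s,q)=(s,s\zeta,\omega)$ and

$$
G_j(s,q)=\begin{cases}g_j(\pi(s,q))/s,&j\in E',\\ g_j(\pi(s,q)),&j\notin E.\end{cases}
$$

These functions extend to $C^1$ functions at $s=0$. Let $L_s=\{q\mid G_j(s,q)\le0,\ j\ge1\}$. Then $L_0=P\times M'$, and $\pi(s,\cdot)$ maps $L_s$ onto the slice of $S$ at level $s$. By the bound $\|z\|\le Cs$, the set $\{(s,q)\mid0\le s\le2\eta,\ q\in L_s\}$ is compact for small $\eta>0$.

For sufficiently small $\eta$ and $0\le s\le2\eta$, we have $G_j(s,0)<0$ and

$$
q^T\nabla_qG_j>0,\qquad s\,\partial_sG_j+q^T\nabla_qG_j>0\qquad\text{if }q\in L_s,\ G_j(s,q)=0.
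\tag{3.3}
$$

Indeed, these statements hold at $s=0$ by (3.1) and (3.2), and they persist by compactness. The first inequality in (3.3) shows that $\tau q$ satisfies all inequalities of $L_s$ strictly when $q\in L_s$ and $0\le\tau<1$. Thus $L_s=\{N_s\le1\}$, where

$$
N_s(q)=\inf\{\lambda>0\mid q\in\lambda L_s\}
$$

is the gauge of $L_s$. It is positive for $q\ne0$. It is jointly continuous in $(s,q)$, since compactness gives lower semicontinuity and the strict inequalities give upper semicontinuity.

*Step 4: a height function.* For $\xi\in\mathbb R^{n-1}$, the curves $s\mapsto\pi(s,s\xi)$ are the trajectories of the field $V_0=(1,2z/s,w/s)$. By (3.3), $V_0$ increases every active constraint at points of $S$ with $0<s\le2\eta$. Step 1 and a partition of unity give a smooth field $V$ near $S\setminus M$ with three properties: its $s$-component is 1, it increases every active constraint, and it equals $V_0$ for $s\le\eta$.

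Let $x(s,\xi)$ be the trajectory of $V$ that equals $\pi(s,s\xi)$ for small $s$. It is initially strictly feasible, and it leaves $S$ as soon as a constraint becomes active. A trajectory followed backwards from $S\setminus M$ stays in $S$ as $s$ decreases to zero. There is therefore a finite positive function $H$ on $\mathbb R^{n-1}$ such that $x(\cdot,\cdot)$ is a continuous bijection

$$
\{(s,\xi)\mid0<s\le H(\xi)\}\longrightarrow S\setminus M.
$$

Moreover,

$$
\{\xi\mid H(\xi)\ge s\}=s^{-1}L_s,\qquad 0<s\le\eta.
\tag{3.4}
$$

Apply the implicit function theorem to each constraint that is active at an exit point. It shows that $H$ is locally the minimum of finitely many $C^2$ functions. Hence $H$ is continuous, and on any compact convex set $H(\xi)-\Lambda\|\xi\|^2$ is concave for large $\Lambda$.

*Step 5: the convex set.* From now on write $\xi=(\zeta,\omega)$. Let $B$ be the closed unit ball of the $\omega$-space. Choose $\rho>0$ so that $D=\rho(P\times B)$ contains $\eta^{-1}L_\eta$, and choose $\Lambda>0$ for $D$ as in Step 4. Put

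$$
b=1+\Lambda\max_D\|\xi\|^2,\qquad \beta=\frac{\min_DH}{b+\max_DH},
$$

and define

$$
\begin{aligned}
K&=\{(\tau,\xi)\mid \xi\in D,\ 0\le\tau\le b+H(\xi)-\Lambda\|\xi\|^2,\ \zeta\in\tau\rho P\},\\
\Phi(\tau,\xi)&=\max\{\tau-b+\Lambda\|\xi\|^2,\ \beta\tau\}.
\end{aligned}
$$

The set $K$ is compact and convex. For $\xi\in D$, the function $\Phi$ is strictly increasing in $\tau$. It equals $\beta\tau$ for $0\le\tau\le1$, and it equals $H(\xi)$ at the upper limit for $\tau$. The condition $\zeta\in\tau\rho P$ is redundant for $\tau\ge1$. Therefore $(\tau,\xi)\mapsto(\Phi(\tau,\xi),\xi)$ is a homeomorphism from $K$ onto

$$
Z=\{(s,\xi)\in\hat Z\mid\zeta\in(s/\beta)\rho P\},\qquad\text{where }\hat Z=\{(s,\xi)\mid\xi\in D,\ 0\le s\le H(\xi)\}.
$$

It remains to find a homeomorphism from $Z$ onto $S$ that preserves $s$.

*Step 6: the homeomorphism.* Since $H\ge\beta$ on $D$, the map

$$
\chi(s,\zeta,\omega)=(s,\min\{1,s/\beta\}\zeta,\omega)
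$$

sends $\hat Z$ onto $Z$. It identifies two distinct points exactly when both have $s=0$ and the same $\omega$. We construct a continuous surjection $\chi':\hat Z\to S$ that preserves $s$ and makes the same identifications.

For $s\ge\eta$, let $\chi'(s,\xi)=x(s,\xi)$. This covers all of $S$ at these levels, because $\{H\ge\eta\}\subseteq D$.

For $0\le s\le\eta$, by (3.4), the slice of $\hat Z$ is $\{\tilde N_s\le1\}$. Here $\tilde N_s=\max\{N_D,sN_s\}$ and $N_D$ is the gauge of $D$. Define

$$
h_s(\zeta,\omega)=\left(\zeta,\ \Big(\frac{\|\omega\|}{N_0(0,\omega)}\Big)^{1-s/\eta}\omega\right),\qquad
U_s(\xi)=\frac{\tilde N_s(\xi)}{N_s(h_s(\xi))}\,h_s(\xi),
$$

with $h_s(\zeta,0)=(\zeta,0)$ and $U_s(0)=0$. Both are positively homogeneous bijections of $\mathbb R^{n-1}$, jointly continuous in $(s,\xi)$. Since $N_s\circ U_s=\tilde N_s$, the map $U_s$ carries the slice of $\hat Z$ onto $L_s$. Let $\chi'(s,\xi)=\pi(s,U_s(\xi))$.

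At $s=\eta$, the map $h_\eta$ is the identity and $\tilde N_\eta=\eta N_\eta$. So $U_\eta(\xi)=\eta\xi$, and the two definitions of $\chi'$ agree. At $s=0$ we have $h_0(D)=\rho L_0$, so $U_0=h_0/\rho$. Its second component is an injective function of $\omega$ alone. Hence $\chi'$ makes exactly the same identifications as $\chi$.

Since $\hat Z$ is compact, $\chi$ and $\chi'$ are quotient maps, and they induce the required homeomorphism $Z\to S$. Composing with the map of Step 5 gives a homeomorphism $\theta:K\to S$ with $g_0\circ\theta=\Phi$. **Q.E.D.**

REMARK 3.1 Alternating cycles can also be detected in polynomial time. For each nonzero $a_{ji}$, join row $j$ to column $i$ by a path of two edges. Give the edge at the column the colour $a_{ji}$, and give the other edge a colour of its own. Alternating cycles then become properly coloured cycles. Yeo [17] proved that a nonempty edge-coloured graph with no such cycle has a vertex that is joined by at most one colour to each component left by its removal. A vertex with this property lies on no properly coloured cycle, so repeated deletion decides the question.

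If the objective depends on every variable, we may reflect variables so that row 0 consists of ones. The criteria of Theorems 2.2 and 3.1 then coincide.

**COROLLARY 3.1** *Assume that row 0 of $A$ consists of ones. Then exactly one of the following holds.*

(i) *A permutation of the columns puts $A$ in standard form, and Theorem 2.1 convexifies every family with pattern $A$.*

(ii) *$A$ has an alternating cycle, and some strictly feasible problem with pattern $A$ has no concave reformulation.*

PROOF. A matrix in standard form has no alternating cycle, since the last column of the cycle would have entry 1 in both adjacent rows.

Conversely, suppose that there is no alternating cycle. No row has two negative entries, since it would form such a cycle with row 0. The graph in the proof of Lemma 3.1, with all rows and $e=(1,\ldots,1)$, is acyclic. Number the columns so that their indices decrease along its directed paths. In each row, a negative entry then precedes all positive entries. The remaining assertions follow from Theorems 2.1 and 3.1(i). **Q.E.D.**

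For other objectives, nonseparable transformations can be strictly more powerful.

EXAMPLE 3.1 Consider the matrix

$$
\begin{pmatrix}1&1&0\\1&-1&0\\-1&0&1\\-1&0&-1\end{pmatrix}.
$$

Every row has two nonzero entries and every column has both signs, so it is not triangular. Its only row–column cycles use the first two rows or the last two rows. Neither alternates in column 1.

Let $g_1,\ldots,g_4$ be the corresponding functions (2.3), and consider

$$
\max\{x_1\mid g_j(x_1,x_2,x_3)+3x_{3+j}\le0,\ j=1,\ldots,4,\ x\in[-1,1]^7\}.
$$

This problem is strictly feasible and its pattern has no alternating cycle, so Theorem 3.1(ii) applies. Yet no separable transformation makes even its feasible set convex. Fixing $x_{3+j}=1/6$ and the other three added variables at $-1$ gives the slice $\{g_j\le-1/2\}$. The proof of Theorem 2.2 shows that these four sets cannot all become convex.

## 4 Applications to reliability optimization

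The reliability allocation model of [14] maximizes the reliability of a system subject to increasing resource constraints. In its continuous relaxation, the objective has a positive derivative in every design variable. Corollary 3.1 therefore determines which further constraints can be admitted on the basis of their signs alone.

A constraint may decrease in one variable $x_k$ and increase in others. This describes a subsystem $k$, such as a power supply, whose capacity must cover the load of other subsystems. Any number of these constraints can be admitted, provided that the relation "$k$ supports $i$" has no directed cycle. For every other pattern with an increasing objective, some problem with those signs has no concave reformulation.

EXAMPLE 4.1 Add to the allocation model the constraints

$$
C(x_2,\ldots,x_n)-W(x_1)\le0,\qquad \tilde C(x_3,\ldots,x_n)-\tilde W(x_2)\le0,
$$

where the four functions are of class $C^2$ and have positive partial derivatives. Subsystem 1 supplies power to all the others, and subsystem 2 cools subsystems $3,\ldots,n$.

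No reflection of variables makes the objective and these constraints all increasing, so the convexification theorem of [14] does not cover the problem. Its pattern is in standard form, however, and Theorem 2.1 applies. The bounds (2.1) remain valid on subboxes, so one choice of parameters serves at every node of a branch-and-bound tree.

EXAMPLE 4.2 A resource limit and a minimum reliability are treated in separate models in [14]. They cannot in general be imposed together. Place two groups of components in parallel, each component having reliability $1/2$, and require

$$
1-2^{-x_1-x_2}\ge\frac{31}{32},\qquad x_1x_2\le6,\qquad 1\le x_1,x_2\le6.
$$

The constraint rows $(-1,-1)$ and $(1,1)$ form an alternating cycle. The points $(1,5)$ and $(5,1)$ satisfy both constraints strictly. On the diagonal, the first constraint requires $x_1\ge5/2$, which violates the second. The feasible set is therefore disconnected, and there is no concave reformulation for any objective.
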